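# Counterfactual G-Invariances Beyond Normal Subgroups: Orthogonal Bases and Optimal Extrapolation from Single Environments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mouli and Ribeiro (2021) proposed to extrapolate from one environment by keeping each of $m$ candidate symmetries unless the data refute it. Their theory assumes a normal subgroup, searches up to $2^m$ subspaces of neuron weights, and does not bound the error of the learned model. We characterize counterfactual invariance without normality and construct invariance-ordered bases in polynomial time. Passing to normal closures makes the decomposition orthogonal and extends it from linear neurons to all square-integrable functions. This yields an extrapolation guarantee. Suppose that each candidate group is either irrelevant to the label or varied in a balanced way during training. Then $n$ examples suffice to learn a class of VC dimension $v$ with error $O(mv/n)$ in every counterfactual environment. We prove a matching lower bound, so the worst-case price of not knowing the irrelevant groups is a factor $\Theta(m)$.

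## 1 Introduction

A classifier trained on upright pictures has no evidence about rotated ones. Mouli and Ribeiro (2021), henceforth MR, suggested filling such gaps with symmetry. Their learner knows groups $G_1,\dots,G_m$, an unknown subset $\mathcal I$ of which does not affect the label. It seeks the most invariant model that fits the training data.

Two theorems support this proposal. MR's Theorem 2 shows that ordinary invariance gives counterfactual invariance (CG-invariance) when the irrelevant groups generate a normal subgroup. MR's Theorem 3 constructs subspaces of neuron weights that are invariant to exactly a prescribed set of groups. MR leave open whether this construction can take exponential time, and how to repair a penalty that miscounts invariances. A more basic question also remains: *does keeping every unrefuted symmetry extrapolate, and how much data does it take?*

The obstacle is that symmetries interact. Two invariances can each be nearly free while their combination destroys the signal. The learner must then drop one, and may drop the one needed at test time.

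**Contributions.** We control this interaction by replacing each group with its normal closure.

- Theorem 1 characterizes CG-invariance for arbitrary groups.
- Theorem 2 obtains bases with the invariance property of MR's Theorem 3 in polynomial time. Proposition 1 shows that MR's own algorithm can take exponential time.
- Theorem 3 gives, for normal closures, an orthogonal decomposition that describes all $2^m$ invariant subspaces at once, for linear and nonlinear representations.
- Theorem 4 uses this decomposition to show that the costs of invariances are subadditive, up to an imbalance factor.
- Theorem 5, our main statistical result, determines the minimax extrapolation rate. Theorem 6 treats noisy labels.

Theorems 4–6 use two assumptions beyond MR's general model. Section 6 shows that neither can be dropped.

## 2 Related Work

**Extrapolation from one environment.** The causal model and the learning principle are MR's. Mouli and Ribeiro (2022) extend the framework to equivalence relations and search over causal models under identifiability conditions. We stay with groups and obtain matching finite-sample bounds, with no faithfulness or margin condition. Aaronson et al. (2026) derive out-of-distribution guarantees from sparsity, for shifts that approximately preserve the law of the features used by the target and the hypothesis.

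**Learning with transformations.** Shao et al. (2022) study PAC learning under a given group. Montasser et al. (2024) bound the worst-case risk over given transformations. When the relevant transformations are unknown, they compete on the *number* of transformations with small error. Our guarantee concerns the true, unknown transformations.

**Computing and discovering invariances.** Finzi et al. (2021) compute the fixed space of one group from its generators. Soleymani et al. (2026) recover an unknown subgroup of bounded index from uniformly distributed inputs and attain the known-symmetry rate. Theorem 5 shows that such free adaptation is impossible for extrapolation.

**Tools we borrow.** It is classical that averages over normal subgroups commute. Elesedy and Zaidi (2021) analyze invariant learning through averaging as an $L^2$ projection. Our decomposition is modeled on that of Efron and Stein (1981), and its use is inspired by the subadditivity of variation in junta testing (Fischer et al., 2004). Proposition 1 adapts a standard gadget for label cut (see Zhang et al., 2009). Our lower bound uses the idea that testing a class can be as hard as learning it (Blais et al., 2021).

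## 3 The Single-Environment Setting

### 3.1 Groups and normal closures

Let $G_1,\dots,G_m\le GL_d(\mathbb R)$ be finite groups. For $M\subseteq[m]$, put $G_M=\langle\bigcup_{i\in M}G_i\rangle$. We assume that $G=G_{[m]}$ is finite, although Theorems 1 and 2 do not need this.

The *normal closure* of a subgroup is the group generated by its conjugates. Write $N_M$ for the normal closure of $G_M$ in $G$, and $N_i=N_{\{i\}}$. The groups $N_i$, $i\in M$, generate $N_M$. The Reynolds operator of $N_M$ is
$$R_Mf(x)=\frac1{|N_M|}\sum_{g\in N_M}f(gx).$$
We adopt the usual measurability conventions for functions and learning rules.

### 3.2 The causal mechanism

Let $\mathcal I,\mathcal D\subseteq[m]$ be disjoint and unknown. A *word* over a group is a sequence of its elements, all but finitely many equal to the identity. MR's model has four independent variables: a hidden input $X^{\rm hid}$, a word $U_{\mathcal I}=(t_1,t_2,\dots)$ over $G_{\mathcal I}$, a word $U_{\mathcal D}=(s_1,s_2,\dots)$ over $G_{\mathcal D}$, and noise $U_Y$. The learner observes
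$$X=t_1s_1t_2s_2\cdots X^{\rm hid},\qquad Y=h(X^{\rm hid},U_{\mathcal D},U_Y).$$
Replacing $U_{\mathcal I}$ by a fixed word $u$ gives the counterfactual input $X_u$ and leaves $Y$ unchanged. Sampling is *economical* if $U_{\mathcal I}$ is constant.

### 3.3 Extrapolation risk

**Definition 1 (MR).** A representation $\Gamma$ is *CG-invariant* if $\Gamma(X_u)=\Gamma(X_{u'})$ for all words $u,u'$ over $G_{\mathcal I}$ and all values of $X^{\rm hid}$ and $U_{\mathcal D}$ in their supports.

For $Y\in[0,1]$, define the training and extrapolation risks
$$L(f)=\mathbb E(f(X)-Y)^2,\qquad L^{\rm ood}(f)=\sup_u\mathbb E(f(X_u)-Y)^2.$$
For binary labels and predictors these are error probabilities. Always $L\le L^{\rm ood}$, with equality for CG-invariant predictors.

## 4 CG-invariances through Normal Closures

We first identify the invariance that extrapolation requires. In the next theorem, invariance is understood on the set $\mathcal Z=G_{\mathcal D\cup\mathcal I}\cdot\operatorname{supp}(X^{\rm hid})$.

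**Theorem 1 (CG-invariance without normality).** *Let $N$ be the normal closure of $G_{\mathcal I}$ in $G_{\mathcal D\cup\mathcal I}$.*

*(a) Every $N$-invariant representation is CG-invariant.*

*(b) If $U_{\mathcal D}$ can produce every word, as in MR's Appendix B.1, the converse holds.*

*(c) Suppose also that some point of $\operatorname{supp}(X^{\rm hid})$ has trivial stabilizer. Then $G_{\mathcal I}$-invariance implies CG-invariance for all representations if and only if $G_{\mathcal I}\trianglelefteq G_{\mathcal D\cup\mathcal I}$.*

MR's Theorem 2 is the case $N=G_{\mathcal I}$. The proof, in Appendix A.1, realizes each conjugate by changing one letter of a word.

### 4.1 Constructing invariant subspaces in polynomial time

Let $\mathcal W_M$ be the space of weights $w$ for which $x\mapsto w^\top x$ is $G_M$-invariant. The subspaces of MR's Theorem 3 can be written as
$$\mathcal B_M=\mathcal W_M\cap\Big(\sum_{j\notin M}\mathcal W_{M\cup\{j\}}\Big)^{\perp}.$$
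Their Algorithm 1 lists the nonzero $\mathcal B_M$ by decreasing $|M|$ until they span $\mathbb R^d$. Below, the groups are given by $r\ge m$ generating matrices in total.

**Theorem 2 (Ordered bases in polynomial time).** *With $O(rd^3+md^4)$ arithmetic operations, one can compute sets $M_1,\dots,M_B$ and nonzero subspaces $\mathcal C_b\subseteq\mathcal B_{M_b}$ such that:*

*(a) $\mathbb R^d=\mathcal C_1\oplus\dots\oplus\mathcal C_B$;*

*(b) a nonzero weight in $\mathcal C_b$ is $G_i$-invariant exactly when $i\in M_b$;*

*(c) $\mathcal W_S\subseteq\mathcal C_1\oplus\dots\oplus\mathcal C_{b-1}$ for every $S\supsetneq M_b$.*

By (c), a subspace is used only after all strictly more invariant weights have been covered. Ordering by cardinality instead of inclusion is intractable.

**Proposition 1.** *Computing the output of MR's Algorithm 1 is NP-hard, even for permutation groups. On some instances with $d=\binom m2+2$, the algorithm examines at least $2^m-m-1$ sets.*

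The full family $(\mathcal B_M)$ need not be independent. For the three transpositions on $\mathbb R^3$, it contains three distinct lines in one plane, so no basis can display all the invariances. Normal closures remove this defect.

**Theorem 3 (Orthogonal decomposition).** *Let $G$ act by linear isometries on a real Hilbert space $\mathcal H$, and let $R_i$ be the average over $N_i$. Define*
$$\Pi_S=\prod_{i\in S}R_i\prod_{i\notin S}(\mathrm{Id}-R_i),\qquad\mathcal E_S=\Pi_S\mathcal H\qquad(S\subseteq[m]).$$

*(a) $\mathcal H$ is the orthogonal direct sum of the $\mathcal E_S$.*

*(b) A nonzero vector in $\mathcal E_S$ is $N_i$-invariant exactly when $i\in S$.*

*(c) For every $M$, the space of $N_M$-invariant vectors is $\bigoplus_{S\supseteq M}\mathcal E_S$.*

*(d) For the weight space $\mathbb R^d$, with any $G$-invariant inner product, at most $d$ of the $\mathcal E_S$ are nonzero. They can be computed in $O(mrd^4)$ arithmetic operations.*

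When $\mathcal D\cup\mathcal I=[m]$, part (c) with $M=\mathcal I$ gives exactly the invariance identified in Theorem 1. The proofs are in Appendix A.2.

### 4.2 Learning CG-invariant predictors when $\mathcal I$ is unknown

Throughout this subsection we assume the following.

- **(A1) Completeness.** $\mathcal D=[m]\setminus\mathcal I$.
- **(A2) Balance.** There are $a>0$ and $\kappa\ge1$ such that, almost surely, $a\le|G_{\mathcal D}|\Pr(s_1=s\mid s_2,s_3,\dots)\le\kappa a$ for all $s\in G_{\mathcal D}$.
- **(A3) Invariant target.** $\mathbb E[Y\mid X]=f^*(X)$ for an $N_{\mathcal I}$-invariant $f^*:\mathbb R^d\to[0,1]$.

Assumption (A3) is MR's hypothesis of a CG-invariant true representation, read through Theorem 1. Their image tasks satisfy (A1), and drawing the transformation uniformly from $G_{\mathcal D}$ gives $\kappa=1$. The laws of $X^{\rm hid}$ and $U_{\mathcal I}$ are arbitrary, so training and test inputs may have disjoint supports.

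Put $L^*=L(f^*)$, which is the minimum of both risks. The *cost* of a set of invariances is
$$\delta(M)=\inf\{L(f)-L^*: f\text{ is }N_M\text{-invariant}\},\qquad\delta_i=\delta(\{i\}).$$
Let $\bar\mu$ be the law of $gX^{\rm hid}$ for an independent uniform $g\in G$. Apply Theorem 3 to $L^2(\bar\mu)$ and set
$$\Delta_M=\|f^*-R_Mf^*\|^2=\sum_{S\not\supseteq M}\|\Pi_Sf^*\|^2.$$

**Theorem 4 (Invariance costs are subadditive).** *For every $M$,*
$$a\Delta_M\le\delta(M)\le\kappa a\Delta_M,\qquad\delta(M\cup\mathcal I)\le\kappa\,\delta(M),\qquad\delta(M)\le\kappa\sum_{i\in M}\delta_i.$$
*For an independent uniform $g\in N_M$,*
$$\mathbb E(f^*(gX)-Y)^2\le L^*+2\kappa\sum_{i\in M}\delta_i.\tag{1}$$
*If $\kappa=1$ and $\lambda>0$, every minimizer over all functions of*
$$L(f)+\lambda\,\#\{i:f\text{ is not }N_i\text{-invariant}\}\tag{2}$$
*is CG-invariant.*

The training law need not be $G$-invariant. The proof in Appendix A.3 shows that it nevertheless exposes every violation of $N_M$-invariance by $f^*$.

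The last assertion justifies MR's principle at the population level, for every regularization strength. Inequality (1) lets us examine the groups one at a time. To *augment a sample by $N_M$*, replace each $(x,y)$ by $(gx,y)$ with a fresh uniform $g\in N_M$.

**The learner.** Given a binary class $\mathcal F$ and two samples of size $n$:

1. Let $\widehat M$ contain each $i$ for which some $N_i$-invariant member of $\mathcal F$ fits the first sample.
2. Augment the second sample by $N_{\widehat M}$, and run the agnostic learner of Asilis et al. (2025) to obtain $\psi$.
3. Return $\hat f=\mathbf 1\{R_{\widehat M}\psi\ge1/2\}$.

**Theorem 5 (Minimax extrapolation rate).**

*(a) Let $\mathcal F$ have VC dimension at most $v$, where $v\ge1$. Suppose that $Y=f^*(X)$ with $f^*\in\mathcal F$. Then $\hat f$ is CG-invariant almost surely. For a universal constant $C$, with probability at least $1-\beta$,*
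$$L^{\rm ood}(\hat f)\le C\kappa m\,\frac{v+\ln(1/\beta)}{n}.$$

*(b) For all $m\ge3$ and $v\ge2$, there are permutation groups $G_1,\dots,G_m$ and a class $\mathcal F$ of VC dimension at most $v$ with the following property. For every $n$ and every possibly randomized learner using $n$ examples, there is a model as in (a) in which its classifier $\hat f$ satisfies*
$$L^{\rm ood}(\hat f)\ge\frac1{1300}\min\Big\{1,\frac{mv}n\Big\}$$
*with probability at least $1/12$. This model has $\kappa=1$, economical sampling, and $G_{\mathcal I}\trianglelefteq G$.*

If $\mathcal I$ is known, steps 2 and 3 with $\widehat M=\mathcal I$ give error $O((v+\ln(1/\beta))/n)$. So for bounded $\kappa$ and fixed $\beta<1/12$, ignorance of $\mathcal I$ multiplies the worst-case sample complexity by $\Theta(m)$. This is so even though $\mathcal I$ is only $m$ bits of information. The proofs are in Appendices A.4 and A.5.

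With noisy labels, step 1 can be replaced by validation.

**Theorem 6 (Noisy labels).** *Let $\mathcal F$ be a class containing $f^*$. Suppose an algorithm returns $[0,1]$-valued functions and, given $n$ examples from any law on $\mathbb R^d\times[0,1]$, comes within $\varepsilon$ of the best square risk in $\mathcal F$ with probability at least $1-\beta$. Then $3n$ examples and $m+2$ runs of the algorithm give, with probability at least $1-(m+3)\beta$, a CG-invariant $\hat f$ with*
$$L^{\rm ood}(\hat f)-L^*\le17\kappa m\Big(\varepsilon+\frac{6\ln(2(m+1)/\beta)}n\Big).$$

## 5 CG-invariant Neural Layers

Write the weights of a linear layer in the bases of Theorem 3, and let $\omega_S$ collect the coefficients on $\mathcal E_S$. By Theorem 3(c), the penalty
$$\sum_{i=1}^m\mathbf 1\Big\{\sum_{S\not\ni i}\|\omega_S\|^2>0\Big\}$$
is exactly the number of groups $N_i$ to which the layer is not invariant. The miscounting described in MR's Appendix F.3 therefore cannot occur for these invariances, and the layer needs no extra parameters.

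Theorem 6 places no restriction on the architecture. Its final averaging step can be avoided by predicting $\psi(gx)$ for one fresh uniform $g\in N_{\widehat M}$. The proofs of Theorems 5(a) and 6 bound the risk of this randomized predictor as well.

## 6 Examples and Limits

**Normal closures are needed for subadditivity.** Let two reflection groups $G_1,G_2$ generate a dihedral group of order $2k$, and take $\mathcal I=\emptyset$. Let $X$ be uniform on a free orbit, which the two reflections arrange in a cycle. Let $Y$ indicate $k$ consecutive points of the cycle. Changing at most two labels achieves invariance to either reflection, at cost at most $1/k$. Invariance to both costs $1/4$. Thus Theorem 4 fails with $G_i$ in place of $N_i$, even under MR's normality assumption.

**Balance is needed.** Let $G_i$ flip coordinate $i$ of $\mathbb R^2$, and let $X^{\rm hid}$ be uniform on $\{\pm(1,1)\}$. In model $k\in\{1,2\}$, take $\mathcal I=\{k\}$ with trivial $U_{\mathcal I}$. The other coordinate is flipped with probability $1/(1+\kappa)$, and $Y$ indicates that it is positive.

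The two samples can be coupled to agree with probability at least $1-n/(1+\kappa)$. In the environment that flips coordinate $k$, the points $\pm(1,-1)$ carry at least half the mass, and the two models label them oppositely. Every classifier therefore has extrapolation error at least $1/4$ in one of the models. So $\Omega(\kappa)$ examples are necessary.

**Completeness is needed.** Take $\mathcal D=\emptyset$ in the same example. The two training laws now coincide, and no amount of data suffices. Two of MR's four sequence tasks violate (A1). Theorems 1 and 2 apply to those tasks, but our learning guarantees do not.

## 7 Conclusion

Normal closures characterize counterfactual invariance and make the invariance decomposition orthogonal. Under completeness and bounded imbalance, keeping every individually unrefuted invariance extrapolates at the minimax rate. Our lower bound is a worst case over groups and classes. We have not determined the rate for each fixed family of groups, or its optimal joint dependence on $m$, $\kappa$ and $\beta$.

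# Supplementary Material

## A Proofs

### A.1 Proof of Theorem 1

(a) Modulo $N$, the product $t_1s_1t_2s_2\cdots$ equals $s_1s_2\cdots$. Hence $X_u$ and $X_{u'}$ lie in the same $N$-orbit in $\mathcal Z$.

(b) Fix $x\in\operatorname{supp}(X^{\rm hid})$, elements $g,k\in G_{\mathcal D\cup\mathcal I}$, and $t\in G_{\mathcal I}$. Inserting identities as needed, write
$$k=t_1s_1\cdots t_bs_b,\qquad k^{-1}g=t_{b+1}s_{b+1}\cdots t_cs_c\qquad(c>b).$$
The concatenated product is $g$. Replacing $t_{b+1}$ by $tt_{b+1}$ turns it into $ktk^{-1}g$ and leaves the word $(s_j)$ unchanged. CG-invariance gives $\Gamma(ktk^{-1}gx)=\Gamma(gx)$. The points $gx$ exhaust $\mathcal Z$, and the elements $ktk^{-1}$ generate $N$.

(c) If $G_{\mathcal I}$ is normal, apply (a). For the other direction, let $x$ have trivial stabilizer. The indicator of $G_{\mathcal I}x$ is $G_{\mathcal I}$-invariant. If it is CG-invariant, then (b) gives $Nx=G_{\mathcal I}x$, so $N=G_{\mathcal I}$. ∎

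### A.2 Proofs of Theorem 2, Proposition 1 and Theorem 3

**Theorem 2.** Compute each $\mathcal W_{\{i\}}$ as the intersection of $\ker(g^\top-\mathrm{Id})$ over the generators of $G_i$. This costs $O(rd^3)$ in total.

Let $V$ be the sum of the subspaces chosen so far, and suppose $V\ne\mathbb R^d$. Start with $M=\emptyset$. For $i=1,\dots,m$, add $i$ to $M$ if $\mathcal W_M\cap\mathcal W_{\{i\}}\not\subseteq V$.

At the end, $\mathcal W_M\not\subseteq V$. Every $j\notin M$ was rejected for a subset of the final $M$, so $\mathcal W_{M\cup\{j\}}\subseteq V$. This proves (c), and shows that $V+\mathcal B_M=V+\mathcal W_M\ne V$. Output $M$ and a complement $\mathcal C$ of $V\cap\mathcal B_M$ in $\mathcal B_M$.

Each round increases $\dim V$ and costs $O(md^3)$. After at most $d$ rounds we obtain (a). For (b), a vector of $\mathcal B_M$ lies in $\mathcal W_M$. If it is also $G_j$-invariant for some $j\notin M$, it is orthogonal to itself and hence zero. ∎

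**Proposition 1.** Take a graph on $[m]$ with independence number $\alpha$. Create coordinates $y_0,y_1$ and one coordinate $z_e$ for each edge. For $e=\{i,j\}$ with $i<j$, give $G_i$ the generator $(y_0\ z_e)$ and give $G_j$ the generator $(z_e\ y_1)$.

The space $\mathcal W_M$ consists of the vectors that are constant on $G_M$-orbits of coordinates. The coordinates $y_0,y_1$ share an orbit exactly when $M$ contains an edge. So $\mathcal W_M$ is contained in the hyperplane $H=\{w:w_{y_0}=w_{y_1}\}$ exactly when $M$ is not independent.

Hence $\mathcal B_M\subseteq H$ whenever $|M|>\alpha$. For a maximum independent set $M$, all $\mathcal W_{M\cup\{j\}}$ with $j\notin M$ lie in $H$ while $\mathcal W_M$ does not, so $\mathcal B_M\not\subseteq H$. The algorithm cannot stop before it lists a subspace outside $H$, and the first such subspace has $|M|=\alpha$. Its output thus determines $\alpha$, which is NP-hard to compute.

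For the complete graph, $\alpha=1$, so every set of size at least two is examined. ∎

**Theorem 3.** Denote the action by $\rho$. The operator $R_i$ is the orthogonal projection onto the $N_i$-fixed vectors. Normality gives $\rho(g)R_i\rho(g)^{-1}=R_i$ for all $g\in G$, so the $R_i$ commute.

Consequently the $\Pi_S$ are mutually orthogonal projections. Expanding $\prod_i(R_i+(\mathrm{Id}-R_i))$ shows that they sum to the identity, which is (a). Also, $R_i\Pi_S$ equals $\Pi_S$ for $i\in S$ and vanishes otherwise. This gives (b). It gives (c) because the $N_i$ with $i\in M$ generate $N_M$.

For (d), the action is $\rho(g)=(g^{-1})^\top$. The group $N_i$ is generated by the conjugates of the generators of $G_i$. Therefore
$$\operatorname{im}R_i=\bigcap_{g\in G}\rho(g)\mathcal W_{\{i\}},\qquad\ker R_i=\sum_{g\in G}\rho(g)V_i,$$
where $V_i$ is the sum of $\operatorname{im}(\rho(t)-\mathrm{Id})$ over the generators $t$ of $G_i$. The second identity is the orthogonal complement of the first in the invariant inner product.

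These are the largest $G$-stable subspace of $\mathcal W_{\{i\}}$ and the smallest $G$-stable subspace containing $V_i$. To compute them, repeatedly intersect, or add, the translates of the current subspace by the $r$ generators. Each process stabilizes within $d$ rounds of cost $O(rd^3)$. Its image and kernel determine $R_i$.

Finally, split $\mathbb R^d$ successively by $R_1,\dots,R_m$, discarding zero pieces. At most $d$ pieces survive each stage, so this costs $O(md^4)$. ∎

### A.3 Proof of Theorem 4

Let $\mu$ be the law of $X$. Obtain $X'$ by replacing $s_1$ with an independent uniform element of $G_{\mathcal D}$, and let $\nu$ be its law. By (A2),
$$a\nu\le\mu\le\kappa a\nu.\tag{3}$$
By (A1), $G_{\mathcal D}$ maps onto $G/N_{\mathcal I}$. The transformation defining $X'$ is therefore uniform modulo $N_{\mathcal I}$ and independent of $X^{\rm hid}$. Thus
$$\int\varphi\,d\nu=\int\varphi\,d\bar\mu\quad\text{for every bounded }N_{\mathcal I}\text{-invariant }\varphi.\tag{4}$$
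By normality, composing with an element of $G$ preserves $N_{\mathcal I}$-invariance. So does applying $R_M$.

*Lower bound on $\delta(M)$.* Put $K=G_{\mathcal D}\cap N_M$. We claim that $K$ and $N_M$ have the same image in $G/N_{\mathcal I}$. Indeed, the image of $N_M$ is the normal closure of the image of $G_{M\cap\mathcal D}$. Since $G_{\mathcal D}$ maps onto the quotient, this is the image of the normal closure of $G_{M\cap\mathcal D}$ in $G_{\mathcal D}$. That group lies in $K$, which proves the claim.

Draw an independent uniform $k\in K$ and set $X''=t_1kt_1^{-1}X'$. This replaces the uniform letter $s_1$ by $ks_1$, so $X''$ also has law $\nu$. The element $t_1kt_1^{-1}$ lies in $N_M$ and equals $k$ modulo $N_{\mathcal I}$. For any $N_M$-invariant $f$ we thus have
$$f(X'')=f(X'),\qquad f^*(X'')=f^*(kX').$$
By the claim, $f^*(kx)$ has the same distribution as $f^*(gx)$ for uniform $g\in N_M$. Conditioning on $X'$ gives
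$$\int(f^*-f)^2d\nu=\mathbb E\big(f^*(kX')-f(X')\big)^2\ge\int\big[R_M((f^*)^2)-(R_Mf^*)^2\big]d\nu.$$
By (4), the right side is $\|f^*\|^2-\|R_Mf^*\|^2=\Delta_M$. Since $L(f)-L^*=\int(f^*-f)^2d\mu$, inequality (3) gives $\delta(M)\ge a\Delta_M$.

*Upper bound on $\delta(M)$.* By (3) and (4), the predictor $R_Mf^*$ has excess risk at most $\kappa a\Delta_M$.

*Consequences.* We have $\Pi_Sf^*=0$ unless $S\supseteq\mathcal I$, so $\Delta_{M\cup\mathcal I}=\Delta_M$. Each $S\not\supseteq M$ omits some $i\in M$, so
$$\Delta_M\le\sum_{i\in M}\Delta_{\{i\}}\le a^{-1}\sum_{i\in M}\delta_i.$$
These facts give the other two inequalities for $\delta$.

For (1), put $\varphi(x)=\mathbb E_g(f^*(gx)-f^*(x))^2$, which is $N_{\mathcal I}$-invariant. Then
$$\mathbb E(f^*(gX)-Y)^2-L^*=\int\varphi\,d\mu\le\kappa a\int\varphi\,d\bar\mu=2\kappa a\Delta_M\le2\kappa\sum_{i\in M}\delta_i.$$

Finally, let $\kappa=1$, let $f$ minimize (2), and let $M$ index its invariances. The function $R_Mf^*$ is $N_{M\cup\mathcal I}$-invariant and attains $\delta(M)$. If $\mathcal I\not\subseteq M$, it has no larger risk than $f$ and a strictly smaller penalty. Hence $\mathcal I\subseteq M$, and Theorem 1(a) applies. ∎

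### A.4 Proof of Theorem 5(a)

We use two published results for binary classes of VC dimension at most $v$.

**One-inclusion prediction** (Haussler et al., 1994). There is a prediction rule, independent of the order of its training examples, with the following property. On any $\ell+1$ examples labeled by a member of the class, at most $v$ of its leave-one-out predictions are wrong.

**Agnostic learning** (a consequence of Asilis et al., 2025, Theorem 1.4). There is a universal $C_0$ such that, for every $n$ and $\beta$, some learner has error at most $C_0(\tau+(v+\ln(1/\beta))/n)$ with probability at least $1-\beta$ under every distribution. Here $\tau$ is the best error in the class.

*Step 1: a costly invariance is unlikely to survive.* We show that
$$\Pr(i\in\widehat M)\le e^{v-n\delta_i/2}.\tag{5}$$
Assume $\delta_i>0$. Regard the $N_i$-invariant members of $\mathcal F$ as a class on the set of $N_i$-orbits. Its VC dimension is at most $v$. Let $A_\ell$ be the event that this class fits the first $\ell$ examples, and put $p_\ell=\Pr(A_\ell)$.

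On $A_\ell$, the one-inclusion rule gives an $N_i$-invariant predictor, whose error is at least $\delta_i$. Split its mistakes on example $\ell+1$ according to whether $A_{\ell+1}$ holds. That event is symmetric in the $\ell+1$ examples, so exchangeability gives
$$\delta_ip_\ell\le(p_\ell-p_{\ell+1})+\frac v{\ell+1}\,p_{\ell+1}.$$
For $\ell\ge\ell_0:=\lceil2v/\delta_i\rceil-1$, it follows that
$$p_{\ell+1}\le\frac{1-\delta_i}{1-\delta_i/2}\,p_\ell\le e^{-\delta_i/2}p_\ell.$$
Since $\ell_0<2v/\delta_i$, this proves (5) for $n\ge\ell_0$. For smaller $n$, the right side of (5) exceeds one.

*Step 2: the surviving costs have a small sum.* Put $Z_i=(n\delta_i/2-v)\mathbf 1\{i\in\widehat M\}$. By (5), $\mathbb Ee^{Z_i}\le2$. Convexity gives $\mathbb E\exp(m^{-1}\sum_iZ_i)\le2$. By Markov's inequality, with probability at least $1-\beta/2$,
$$\sum_{i\in\widehat M}\delta_i\le\frac{2m}n\big(v+\ln(4/\beta)\big).\tag{6}$$

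*Step 3: the final predictor.* Condition on the first sample. The augmented second sample is i.i.d. By (1), $f^*$ has error at most $2\kappa\sum_{i\in\widehat M}\delta_i$ under its law. Run the agnostic learner with failure probability $\beta/2$. Together with (6), this gives, with probability at least $1-\beta$,
$$\Pr\big(\psi(gX)\ne Y\big)=O\big(\kappa m(v+\ln(1/\beta))/n\big),$$
where $(X,Y)$ is a fresh example and $g$ is uniform in $N_{\widehat M}$.

Whenever $\hat f(X)\ne Y$, at least half of the values $\psi(gX)$ are wrong. So $L(\hat f)$ is at most twice this bound. The target $f^*$ witnesses $\mathcal I\subseteq\widehat M$ almost surely. By Theorem 1(a), $\hat f$ is CG-invariant and $L^{\rm ood}(\hat f)=L(\hat f)$. ∎

### A.5 Proof of Theorem 5(b)

We construct $m-1$ competing explanations of nearly the same data. Each requires a different invariance, and no classifier serves them all.

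*Groups.* Put $q=m-1\ge2$ and fix a prime $P\ge12v(v+q)$. Consider pairs $(x,c)$, where $x\in\{0,\dots,q-1\}^q$ and $c\in\mathbb F_P^2$ is a *tag*. Encode them in $\mathbb R^{q^2+2}$, with a one-hot block for each $x_j$ and two integer coordinates for $c$.

For $j\le q$, let $G_j$ consist of all permutations of block $j$. Let $G_m$ consist of the within-block permutations that fix the symbol $0$ in every block. Then $G=G_1\times\dots\times G_q$.

*The class.* For $k\le q$ and a polynomial $\pi$ over $\mathbb F_P$ of degree at most $v-2$, set
$$f_{k,\pi}(x,c)=\mathbf 1\{x_j=0\text{ for some }j\ne k,\ \text{ or }\ c_2=\pi(c_1)\}.$$
These functions are zero on vectors that encode no pair, including the zero vector. Each $f_{k,\pi}$ is $G_k$-invariant. Let $\mathcal F$ be the class of all of them.

Suppose $\mathcal F$ shatters $v+1$ points. All of them encode pairs. The all-zero labeling shows that, for some $k$, none of them has a zero outside position $k$. If one of them has $x_k=0$, every function labeling it $0$ has index $k$, so the graphs of the polynomials shatter the other $v$ tags. If none has $x_k=0$, the graphs shatter all the tags. Both cases are impossible, since $v-1$ distinct points of a graph determine $\pi$. So the VC dimension is at most $v$.

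*The models.* Put $p=\min\{1,qv/(12n)\}$. In model $(k,\pi)$, take $\mathcal I=\{k\}$, $\mathcal D=[m]\setminus\{k\}$, and the trivial word for $U_{\mathcal I}$. Then $G_{\mathcal I}$ is normal, and $G_{\mathcal D}$ is the stabilizer of the symbol $0$ in block $k$.

Let $s_1$ be uniform on $G_{\mathcal D}$. Let the tail $(s_2,s_3,\dots)$ be independent of $s_1$, have full support, and be trivial with probability at least $1/2$. The hidden input is:

- the zero vector, with probability $1-p$;
- *ordinary*, with probability $p(1-1/q)$: $x=(1,\dots,1)$ and $c$ is uniform;
- *planted*, with probability $p/q$: $x=(0,\dots,0)$ and $c$ is uniform on the graph of $\pi$.

Set $Y=f_{k,\pi}(X)$, which is a function of $(X^{\rm hid},U_{\mathcal D})$. Assumptions (A1)–(A3) hold with $\kappa=1$. A nonzero training input has uniform $x$. Given $x$, its tag is uniform if $x_k\ne0$, and uniform on the graph if $x_k=0$.

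*The samples are hard to distinguish.* Define a reference law as follows. The input is zero, with label $0$, with probability $1-p$. Otherwise $x$ and $c$ are independent and uniform, and the label is $\mathbf 1\{x_j=0\text{ for some }j\}$.

Fix $k$ and draw $\pi$ uniformly. In a sample of size $n$, let $J$ index the nonzero inputs with $x_k=0$. Apart from the coordinates $c_2$ on $J$, the inputs follow the reference law and are independent of $\pi$.

If $|J|<v$ and the coordinates $c_1$ on $J$ are distinct, interpolation shows that the corresponding values $\pi(c_1)$ are independent and uniform. In that case the inputs can be coupled to equal those of a reference sample. The labels then agree unless a nonzero input outside $J$ has its tag on the graph. By Markov's inequality and union bounds, the coupling fails with probability at most
$$\frac{np}{qv}+\frac{v^2}P+\frac{np}P\le\frac1{12}+\frac{v(v+q)}P\le\frac16.\tag{7}$$

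*No classifier serves every $k$.* Let $E_j$ be the set of $x$ whose only zero is in position $j$. Its uniform measure is $\theta/q$, where $\theta=(1-1/q)^{q-1}\ge1/e$. For a classifier $f$, let $\alpha_j$ be its mean on $E_j\times\mathbb F_P^2$.

In model $(k,\pi)$, training inputs with $x\in E_j$, $j\ne k$, have uniform tags and label $1$. Hence
$$L^{\rm ood}(f)\ge L(f)\ge\frac{p\theta}q\sum_{j\ne k}(1-\alpha_j).\tag{8}$$

Next take the word $u=(\mathrm{id},\sigma,\mathrm{id},\dots)$, where $\sigma$ exchanges $0$ and $1$ in block $k$. Consider the event that the hidden input is ordinary, the tail is trivial, and $X$ has no zero symbol. It has probability at least $p\theta/4$. On this event, $X_u=s_1\sigma X^{\rm hid}$ is uniform on $E_k\times\mathbb F_P^2$, and $Y=0$ unless the tag is on the graph. Therefore
$$L^{\rm ood}(f)\ge\frac{p\theta}4\Big(\alpha_k-\frac1P\Big).\tag{9}$$

Combining (8) and (9) with weights $1/3$ and $2/3$ gives
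$$L^{\rm ood}(f)\ge p\theta\Big(\Lambda_k(f)-\frac1{6P}\Big),\qquad\Lambda_k(f):=\frac1{3q}\sum_{j\ne k}(1-\alpha_j)+\frac{\alpha_k}6.$$
The quantity $\Lambda_k(f)$ lies in $[0,1/2]$ and does not involve $\pi$. If $\bar\alpha$ is the average of the $\alpha_j$, then
$$\frac1q\sum_k\Lambda_k(f)=\frac{q-1}{3q}(1-\bar\alpha)+\frac{\bar\alpha}6\ge\frac16.$$

*Conclusion.* Run the learner on a reference sample. For some $k$, we have $\mathbb E\Lambda_k(\hat f)\ge1/6$, and so $\Pr(\Lambda_k(\hat f)\ge1/24)\ge1/4$. By (7), this event has probability at least $1/12$ in model $(k,\pi)$ with uniform $\pi$. The same therefore holds for some fixed $\pi$.

Since $P\ge96$ and $q\ge2m/3$, on this event
$$L^{\rm ood}(\hat f)\ge\frac p{26e}\ge\frac1{468e}\min\Big\{1,\frac{mv}n\Big\}\ge\frac1{1300}\min\Big\{1,\frac{mv}n\Big\}.\qquad∎$$

### A.6 Proof of Theorem 6

Put $\ell=\ln(2(m+1)/\beta)$, $\gamma=6\ell/n$ and $\eta=\varepsilon+\gamma$. Write $\xi(f)=L(f)-L^*$. Split the data into three samples of size $n$.

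*Training.* Run the algorithm on the first sample to obtain $f_0$. For each $i$, run it on that sample augmented by $N_i$, and apply $R_{\{i\}}$ to the output to obtain $f_i$.

For $i\in\mathcal I$, the target has risk $L^*$ under the augmented law. By Jensen's inequality, the training risk of an averaged predictor is at most the augmented risk before averaging. So with probability at least $1-(m+1)\beta$, we have $\xi(f_i)\le\varepsilon$ for all $i\in\mathcal I\cup\{0\}$.

*Selection.* Let $\widehat L$ be the empirical risk on the second sample, and set
$$\widehat M=\{i\in[m]:\widehat L(f_i)-\widehat L(f_0)\le2\eta\}.$$
For fixed $[0,1]$-valued $f$, the variable $(f(X)-Y)^2-(f^*(X)-Y)^2$ lies in $[-1,1]$. It has mean $\xi(f)$ and second moment at most $4\xi(f)$. Let $\hat\xi(f)$ be its empirical mean. By Bernstein's inequality and a union bound, with probability at least $1-\beta$,
$$|\hat\xi(f_i)-\xi(f_i)|\le\sqrt{\frac{8\xi(f_i)\ell}n}+\frac{4\ell}{3n}\le\frac{\xi(f_i)}2+\gamma\qquad(0\le i\le m).$$

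For $i\in\mathcal I$, this gives $\hat\xi(f_i)-\hat\xi(f_0)\le3\varepsilon/2+2\gamma\le2\eta$. Hence $\mathcal I\subseteq\widehat M$. For $i\in\widehat M$, it gives
$$\delta_i\le\xi(f_i)\le2\big(\hat\xi(f_0)+2\eta+\gamma\big)\le3\varepsilon+4\gamma+4\eta\le8\eta.$$

*Retraining.* Run the algorithm on the third sample augmented by $N_{\widehat M}$ to obtain $\psi$, and return $\hat f=R_{\widehat M}\psi$. By Jensen's inequality and (1), except with a further probability $\beta$,
$$\xi(\hat f)\le16\kappa m\eta+\varepsilon\le17\kappa m\eta.$$
Since $\mathcal I\subseteq\widehat M$, the predictor $\hat f$ is CG-invariant, and its extrapolation risk equals its training risk. ∎
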